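\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Filter}{\mathsf{Filter}}
\DeclareMathOperator{\tr}{tr}

\title{The Computational Threshold for Resilient Distributed Optimization\\ with Byzantine Agents and Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

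\begin{document}
\maketitle

\begin{abstract}
A server and $n$ agents seek a minimum of the aggregate cost of the non-faulty agents, while up to $f$ agents are Byzantine and up to $r$ straggle in each iteration. Under $(f,r;\epsilon)$-redundancy, exhaustive search attains error $2\epsilon$, whereas the guarantee of Liu, Gupta and Vaidya for gradient descent is of order $(f+r)\epsilon$. We determine how much of this loss is forced by computation. For smooth costs with a strongly convex aggregate of fixed condition number, and $f+r\le n^{1-\Omega(1)}$, we give a polynomial-time gradient filter with error $O(\epsilon)$ as soon as $r$ exceeds
\[\min\{f^{4/3},\ fn^{1/6},\ \sqrt{fn}\}\]
by an arbitrarily small power. Below this threshold, the filter loses a factor that we give explicitly. Up to an arbitrarily small power, it is never more than $\min\{f^{1/4},n^{1/8}\}$. We prove conditional lower bounds that match the exponent of the loss. They rest on the planted clique hypothesis when $n\ge f(f+r)$. In the remaining range they rest on the hardness of a Gaussian testing problem, which we prove for low-degree polynomial tests. The upper bounds extend to stochastic gradients.
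\end{abstract}

\section{Introduction}\label{sec:intro}

Large optimization and learning tasks are commonly divided among many agents. Agent $i\in[n]=\{1,\dots,n\}$ holds a cost function $Q_i:\R^d\to\R$, and a trusted server coordinates the search for a minimum of the sum. The simplest example is the choice of a \emph{meeting point}: $Q_i(x)=\frac12\norm{x-p_i}^2$, where $p_i$ is the location of agent $i$.

Two kinds of agents obstruct the server. \emph{Byzantine} agents send arbitrary messages, and \emph{stragglers} answer too late. Liu, Gupta and Vaidya \cite{source} treat both through the following definitions.

\begin{definition}[$(f,r;\epsilon)$-resilience]
An algorithm is $(f,r;\epsilon)$-resilient if, with at most $f$ Byzantine agents and at most $r$ stragglers, its output lies within distance $\epsilon$ of $\arg\min_x\sum_{i\in\cH}Q_i(x)$ for every set $\cH$ of $n-f$ non-faulty agents.
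\end{definition}

\begin{definition}[$(f,r;\epsilon)$-redundancy]
The costs are $(f,r;\epsilon)$-redundant if, whenever $\widehat S\subsetneq S\subseteq[n]$, $|S|=n-f$ and $|\widehat S|\ge n-r-2f$, the sets $\arg\min\sum_{i\in S}Q_i$ and $\arg\min\sum_{i\in\widehat S}Q_i$ are within Hausdorff distance $\epsilon$.
\end{definition}

Throughout, $f\ge1$, $n>2f+r$ and $k=f+r$. We say that an algorithm has \emph{ratio} $\Lambda$ if it is $(f,r;\Lambda\epsilon)$-resilient on $(f,r;\epsilon)$-redundant costs.

With unlimited computation the ratio is at most $2$. This is proved for $r=0$ in \cite{approx}, and the argument carries over. To see this for unique minimizers, let the server collect $n-r$ cost functions. It looks for $n-r-f$ of them whose subsets of size $n-r-2f$ all have minimizers within $\epsilon$ of one point, and outputs that point. One of those subsets lies in $\cH$, so the error is at most $2\epsilon$.

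The efficient method of \cite{source} is distributed gradient descent (DGD) with a gradient filter, the framework of Algorithm~\ref{alg}. With the comparative gradient elimination (CGE) filter, the proven ratio is proportional to $k$. The authors name this growth with the size of the system as a limitation.

\begin{algorithm}[t]
\caption{DGD with a gradient filter}\label{alg}
\textbf{Input:} $n,f,r$, a step size $\eta$, a compact convex set $\W$, and $x^0\in\W$. In iteration $t\ge0$:

\textbf{Step 1:} The server sends $x^t$ to all agents and asks for their gradients at $x^t$.

\textbf{Step 2:} Let $g_i^t$ be the answer of agent $i$ if it is among the first $n-r$ answers, and $0$ otherwise. With $[\cdot]_\W$ denoting projection onto $\W$, the server sets
\[x^{t+1}=\left[x^t-\eta\,\Filter(g_1^t,\dots,g_n^t)\right]_\W .\]
\end{algorithm}

\subsection{The open problem and our answer}

\emph{For which $n,f,r$ can a polynomial-time algorithm turn $\epsilon$-redundancy into error $O(\epsilon)$, and what is the best ratio otherwise?} The answer is governed by
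\begin{equation}\label{eq:Delta}
\Delta=\min\left\{\frac{f}{k^{3/4}},\ \ n^{1/8}\Big(\frac fk\Big)^{3/4},\ \ \frac{\sqrt{nf}}{k}\right\}.
\end{equation}
For every $\delta>0$ we construct a polynomial-time filter that gives ratio $O(1+k^\delta\Delta)$. Under the hypotheses of Section~\ref{sec:lower}, the exponent of this ratio cannot be improved, even for the meeting point problem.

We have $\Delta\le1$ exactly when $k\ge k^*$, with $k^*$ as in Table~\ref{tab}. The definition of redundancy prices a Byzantine agent at two stragglers. For efficient algorithms the price is higher. To absorb $f$ Byzantine agents at constant ratio, they need costs whose minimizer is stable under the loss of about $k^*$ agents.

\begin{table}[h]
\centering
\caption{The threshold $k^*$ on $f+r$ for constant ratio in polynomial time.}\label{tab}
\medskip
\begin{tabular}{c|ccc}
\toprule
Byzantine agents & $f\le n^{1/2}$ & $n^{1/2}\le f\le n^{2/3}$ & $f\ge n^{2/3}$\\
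\midrule
$k^*$ & $f^{4/3}$ & $fn^{1/6}$ & $\sqrt{fn}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:upper} presents the filter, Section~\ref{sec:stoch} treats stochastic gradients, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:summary} discusses limitations. The appendices contain the proofs. We count running time in real arithmetic and treat the eigendecomposition of a symmetric matrix as a polynomial-time operation.

\section{Related work}\label{sec:related}

\textbf{Redundancy in cost functions.} Exact redundancy is due to Gupta and Vaidya \cite{exact}, its approximate form to \cite{approx}, and the form with stragglers to \cite{source}. The later version \cite{impact} of \cite{source} also has ratio linear in $f+r$. Tight error bounds are known when heterogeneity is instead measured by the dissimilarity of gradients \cite{allouah,ruan}. Those bounds do not compare the error with the redundancy parameter.

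\medskip\noindent\textbf{Robust statistics.} For the meeting point problem, redundancy is essentially the property that Steinhardt, Charikar and Valiant \cite{scv} call resilience of a data set. They show that such a set has a large core of bounded covariance. This idea underlies the third term of \eqref{eq:Delta} and our Lemma~\ref{lem:core}. Our rule for lowering weights is the standard one from spectral filtering \cite{dk}. Hopkins and Li \cite{hl} derive hardness of estimation under this condition from a strengthened small-set expansion hypothesis. Brennan and Bresler \cite{bb} reduce variants of planted clique to robust sparse estimation.

\medskip\noindent\textbf{Sparse eigenvalues.} Our filter solves a sparse principal component problem with two sparsities. It must bound eigenvalues on $f$ vectors, but may exhibit a violation on $k$ vectors. For $k=f$, Chan, Papailiopoulos and Rubinstein \cite{cpr} give an $n^{1/3}$-approximation, built from two tests that correspond to the first and third terms of \eqref{eq:Delta}. Hopkins and Tiegel \cite{ht} improve the approximation of the related $2\to q$ norms, and Tang, Han and Zhang \cite{thz} give conditional lower bounds for sparse matrix norms. Our search passes to sets in which the hidden set is denser, as in the densest subgraph algorithm of \cite{dks}. The row and column bounds that we use for families of matrices are familiar from operator space theory \cite{pisier}.

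\medskip\noindent\textbf{Average-case hardness.} Our clique reduction multiplies edge signs, like the parity tensor of Frieze and Kannan \cite{fk}. Its analysis uses Maurey's sampling argument, as in \cite{rv}. Our Gaussian instance follows the moment matching method of \cite{dks}, and its analysis follows the low-degree calculation of \cite{mw}.

\section{Resilient optimization in polynomial time}\label{sec:upper}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ for the Frobenius norm. Fix $\delta\in(0,1)$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\delta$.

\subsection{The gradient filter}

For vectors $p_1,\dots,p_n\in\R^d$ and $T\subseteq[n]$, let $\Sigma_T=\sum_{i\in T}p_ip_i^\top$. Call $T$ \emph{heavy} if $|T|\le k$ and $\norm{\Sigma_T}>1$. The following is our main technical result.

\begin{theorem}\label{thm:search}
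There is a deterministic procedure $\Search$, with running time $d\,n^{O(1/\delta^3)}$, that either returns a heavy set or accepts. If it accepts, then every $B\subseteq[n]$ with $|B|\le f$ satisfies
\[\frac fk\,\norm{\Sigma_B}\lesssim k^{\delta/2}\max\{\Delta^2,\Delta^{4/3}\}.\]
\end{theorem}

The difficult part is the middle term of \eqref{eq:Delta}. Suppose that $\Sigma_B$ has a large eigenvalue, with unknown eigenvector $v$. We build a sequence of matrix-valued linear functions $Y$, each from the previous one and the data. At each step the normalized size of $Y(v)$ grows by a power of $n$, unless a certain sum of known matrices over $B$ is unusually large. The growth cannot last, so some such sum is large. Taking traces of its powers then reveals a set $U$ with a larger value of $|B\cap U|/\sqrt{|U|}$, and we restart on $U$. Eventually $|U|\le k$, and then $U$ leads directly to a heavy set.

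The filter uses $\Search$ to decide which gradients to discount. It does not need to know $\epsilon$.

\begin{algorithm}[h]
\caption{$\Filter(g_1,\dots,g_n)$}\label{alg:filter}
\textbf{Step 1:} Discard the $\min\{2k,n\}$ longest vectors. If no nonzero vector remains, return $0$. Otherwise let $\lambda$ be the largest remaining squared norm.

\textbf{Step 2:} Set $w_i=0$ for the discarded vectors and $w_i=1$ for the others.

\textbf{Step 3:} Run $\Search$ on $p_i=\sqrt{w_i/\lambda}\,g_i$. If it returns $T$, let $y$ be a unit top eigenvector of $\Sigma_T$. Put $z_i=\ip{g_i}{y}^2$ if $i\in T$ and $w_i>0$, and $z_i=0$ otherwise. Replace each $w_i$ by $w_i(1-z_i/\max_jz_j)$, and repeat this step.

\textbf{Step 4:} If $\sum_i(1-w_i)\le6k$, return $\sum_iw_ig_i$. Otherwise double $\lambda$ and go to Step 2.
\end{algorithm}

\begin{theorem}\label{thm:filter}
The filter runs in time $d\,n^{O(1/\delta^3)}$. Suppose that $|\cH|=n-f$ and that $\norm{\sum_{i\in S}g_i}\le\rho$ for all $S\subseteq\cH$ with $|S|\le k$. Then
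\[\Big\lVert\Filter(g_1,\dots,g_n)-\sum_{i\in\cH}g_i\Big\rVert\le\Lambda\rho,\qquad\Lambda=C_\delta(1+k^\delta\Delta),\]
where $C_\delta\ge1$ depends only on $\delta$.
\end{theorem}

\subsection{Asynchronous Byzantine optimization}

We use the assumptions of \cite{source}. Let $\cH$ be any set of $n-f$ non-faulty agents.

\begin{assumption}\label{as:smooth}
The gradient of each non-faulty cost is $\mu$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:convex}
The average $Q_\cH=\frac1{n-f}\sum_{i\in\cH}Q_i$ is $\gamma$-strongly convex, and its minimizer $x_\cH$ lies in $\W$.
\end{assumption}

Individual costs need not be convex, and the stragglers may change adversarially between iterations.

\begin{theorem}\label{thm:dgd}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:convex} hold and that the costs are $(f,r;\epsilon)$-redundant. With $\Lambda$ as in Theorem~\ref{thm:filter}, suppose that
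\[\alpha=1-2\Lambda\,\frac{k}{n-f}\cdot\frac\mu\gamma>0 .\]
Then Algorithm~\ref{alg}, with the filter above and $\eta=1/((n-f)\mu)$, satisfies
\[\norm{x^t-x_\cH}\le\Big(1-\frac{\alpha\gamma}\mu\Big)^t\norm{x^0-x_\cH}+\frac{2\Lambda\mu}{\alpha\gamma}\,\epsilon .\]
\end{theorem}

To compare with the lower bounds, fix exponents $0<\varphi\le\psi<1$ and let
\begin{equation}\label{eq:exp}
f=\lfloor n^\varphi\rfloor,\quad k=\lfloor n^\psi\rfloor,\quad
\tau=\min\Big\{\varphi-\tfrac34\psi,\ \ \tfrac18+\tfrac34(\varphi-\psi),\ \ \tfrac{1+\varphi}2-\psi\Big\}.
\end{equation}
Then $\Delta=\Theta(n^\tau)$. Since $\Lambda k\lesssim k+k^\delta\sqrt{nf}$, we have $\alpha\to1$ when $\delta$ is small and $\mu/\gamma$ is fixed. This gives the following consequence.

\begin{corollary}\label{cor}
Fix $\mu/\gamma$, let $f,k$ be as in \eqref{eq:exp} with $n$ large, and let $\epsilon>0$. After $O(\log(2+\norm{x^0-x_\cH}/\epsilon))$ iterations, each taking polynomial time, Algorithm~\ref{alg} attains
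\begin{enumerate}
\item ratio $O(1)$, if $\tau<0$;
\item ratio $O(n^{\tau+\delta})$ for any prescribed $\delta>0$, if $\tau\ge0$.
\end{enumerate}
\end{corollary}

\section{Resilient distributed stochastic learning}\label{sec:stoch}

In learning problems, a non-faulty agent answers with $\nabla Q_i(x^t)+\nu_i^t$, where $\nu_i^t$ is sampling noise. The noise is defined whether or not the answer arrives in time.

\begin{assumption}\label{as:noise}
Given the past, the vectors $\nu_i^t$ of the non-faulty agents are independent, have mean zero, and satisfy $\E\norm{\nu_i^t}^2\le\sigma^2$.
\end{assumption}

\begin{theorem}\label{thm:sgd}
Under Assumption~\ref{as:noise} and the conditions of Theorem~\ref{thm:dgd},
\[\E\norm{x^t-x_\cH}\le\Big(1-\frac{\alpha\gamma}\mu\Big)^t\norm{x^0-x_\cH}+\frac{\Lambda}{\alpha\gamma}\left(2\mu\epsilon+3\sigma\sqrt{\frac k{n-f}}\right).\]
\end{theorem}

Both the Byzantine messages and the choice of stragglers may depend on the current samples. The term in $\sigma$ decreases with the batch size. The limiting error does not depend on $d$ or on the size of $\W$.

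\section{Computational lower bounds}\label{sec:lower}

The lower bounds concern the meeting point problem, where $\mu=\gamma=1$. They cover every protocol in which the server and the non-faulty agents run in polynomial time. The protocol may know $\epsilon$, and may be randomized with success probability $2/3$.

Call two sequences of distributions \emph{indistinguishable} if the acceptance probabilities of every polynomial-time randomized test differ by $o(1)$ between them. The first hypothesis is standard.

\begin{hypothesis}[Planted clique]\label{hyp:pc}
For every fixed $\beta\in(0,1/2)$, the random graph $G(N,1/2)$ is indistinguishable from the same graph with a clique planted on $\lfloor N^{1/2-\beta}\rfloor$ random vertices.
\end{hypothesis}

For the second, take \eqref{eq:exp} with $\tau>0$ and fix $\beta\in(0,\tau)$. Put $q=f/(18n)$ and $R=n^{-\beta}\Delta k/f$. Let $J_1,\dots,J_n$ be independent, with values $0,R,-2R$ of probabilities $1-9q,8q,q$. Their mean is $m=6qR$ and their variance is $\varsigma^2\le12qR^2\le n^{-2\beta}$. Let $g_1,\dots,g_n$ be standard Gaussian vectors in $\R^k$ and let $u$ be a uniformly random unit vector, all independent. Define two distributions of $(p_1,\dots,p_n)$:
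\[P_0:\ p_i=g_i,\qquad\qquad P_1:\ p_i=g_i-\big(1-\sqrt{1-\varsigma^2}\big)\ip{g_i}{u}u+(J_i-m)u .\]

\begin{hypothesis}[Hidden direction]\label{hyp:hd}
For all such fixed $\varphi,\psi,\beta$, the distributions $P_0$ and $P_1$ are indistinguishable.
\end{hypothesis}

\begin{theorem}\label{thm:lower}
Let $f,k,\tau$ be as in \eqref{eq:exp}, and let $0<\delta\le\tau$. No polynomial-time protocol has ratio $n^{\tau-\delta}$ for the meeting point problem, provided that either
\begin{enumerate}
\item[(a)] $\varphi+\psi\le1$ and Hypothesis~\ref{hyp:pc} holds, or
\item[(b)] Hypothesis~\ref{hyp:hd} holds.
\end{enumerate}
\end{theorem}

Thus planted clique alone makes the threshold $f^{4/3}$ sharp for $f\le n^{3/7}$. It also shows that the worst-case exponent is $1/8$, attained at $f=k=\sqrt n$.

Hypothesis~\ref{hyp:hd} is an instance of non-Gaussian component analysis formulated for this paper. We support it by the usual evidence for such problems \cite{wein}, an unconditional bound for low-degree tests.

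\begin{theorem}\label{thm:ld}
Uniformly over polynomials $F$ of degree at most $n^\beta$ in the coordinates of $p_1,\dots,p_n$,
\[|\E_{P_1}F-\E_{P_0}F|\le o(1)\sqrt{\operatorname{Var}_{P_0}F}.\]
\end{theorem}

\section{Summary}\label{sec:summary}

Polynomial time suffices to turn $(f,r;\epsilon)$-redundancy into error $O(\epsilon)$ when $f+r$ is polynomially above $\min\{f^{4/3},fn^{1/6},\sqrt{fn}\}$. Below this threshold the attainable ratio is $\Delta$, up to an arbitrarily small power. Under the stated hypotheses these exponents are optimal.

\medskip\noindent\textbf{Discussion on limitations.} The lower bounds are conditional, and Theorem~\ref{thm:ld} does not prove Hypothesis~\ref{hyp:hd}. The degree of the running time is too large for practical use. When $\Lambda$ is constant, our condition $\alpha>0$ agrees with that of \cite{impact} up to a constant factor; otherwise it is more restrictive. We have not optimized the dependence on $\mu/\gamma$.

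\appendix

\section{Proofs of theorems in Sections~\ref{sec:upper} and~\ref{sec:stoch}}

By working in the span of the $p_i$, we may assume $d\le n$. Put
\[J=\lceil12/\delta\rceil,\qquad\omega=n^{1/J},\qquad h=1+\ln n,\qquad K_{ij}=\ip{p_i}{p_j}.\]

To \emph{test} a matrix $S$ with $d$ columns, take a set $T(S)$ of $k$ indices with the largest values of $\norm{Sp_i}$, and check whether it is heavy. If it is not, $S$ \emph{passes}, and then
\begin{equation}\label{eq:pass}
\sum_{i\in T(S)}\norm{Sp_i}^2\le\norm S_F^2,\qquad\norm{Sp_i}^2\le\norm S_F^2/k\quad\text{for }i\notin T(S).
\end{equation}

Suppose that every $p_i^\top$ passes, and write $T_i=T(p_i^\top)$. Then $\norm{p_i}^4\le\sum_{j\in T_i}K_{ij}^2\le\norm{p_i}^2$, so $\norm{p_i}\le1$. Call a pair $(i,j)$, possibly with $i=j$, \emph{close} if $K_{ij}^2>1/k$, and write $i\sim j$. This relation is symmetric, and \eqref{eq:pass} gives
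\begin{equation}\label{eq:close}
i\sim j\ \Rightarrow\ j\in T_i,\qquad\sum_{j\in T_i}K_{ij}^2\le1,\qquad\norm{\Sigma_{T_i}}\le1 .
\end{equation}

A set $A$ is \emph{$\zeta$-spread} on a list of nonempty sets if $|A\cap V|\le\zeta\sqrt{|V|}$ for every $V$ in the list.

\subsection{Two lemmas on families of matrices}

The first lemma bounds a sum of known matrices over an unknown set.

\begin{lemma}\label{lem:spread}
Let $U\subseteq[n]$ and $q\in\{1,2\}$. Let $(Z_a)_{a\in U^q}$ be $m\times m$ matrices with $m\le n^J$ and $\sum_aZ_a^\top Z_a\preceq c^2I$. In time $n^{O(J^2)}$ one can compute a list of subsets of $U$ with the following property. If $A\subseteq U$ is $\zeta$-spread on the list and $\bar Z=\sum_{a\in A^q}Z_a$ is symmetric, then
\[\norm{\bar Z}\le\bar\zeta^{\,q}c,\qquad\text{where }\bar\zeta=\zeta\sqrt{\omega h}.\]
\end{lemma}

\begin{proof}
Let $t=2J^2$, and regard $F(a_1,\dots,a_t)=\tr(Z_{a_1}\cdots Z_{a_t})$ as an array on $U^{qt}$. Summing over $a_1,a_2,\dots$ in turn gives
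\[\norm F_2^2\le m\sum\norm{Z_{a_1}\cdots Z_{a_t}}_F^2\le m^2c^{2t}.\]
For each prefix $\pi\in U^l$ with $0\le l<qt$, sort the indices $i\in U$ by decreasing $w_i=\norm{F(\pi,i,\cdot)}_2$. For each $j$, put the set $V_j$ of the first $j$ indices in the list. With $w_{(j)}$ the sorted values and $w_{(|U|+1)}=0$,
\[\sum_{i\in A}w_i=\sum_j(w_{(j)}-w_{(j+1)})|A\cap V_j|\le\zeta\sum_j\frac{w_{(j)}}{\sqrt j}\le\zeta\sqrt h\,\norm{F(\pi,\cdot)}_2 .\]
Applying this to each coordinate, from the last to the first, yields $\sum_{A^{qt}}|F|\le(\zeta\sqrt h)^{qt}\norm F_2$. As $t$ is even,
\[\norm{\bar Z}^t\le\tr\bar Z^t=\sum_{A^{qt}}F\le(\zeta\sqrt h)^{qt}\,m\,c^t.\]
Finally, $m^{1/t}\le\sqrt\omega$.
\end{proof}

Fix $s\ge1$, and let $e_1,\dots,e_d$ be the standard basis. A \emph{probe} is a pair $(Y,b)$, where $Y$ is a linear map from $\R^d$ to matrices of some fixed size, $b\ge s$, and
\[\sum_cY(e_c)Y(e_c)^\top\preceq I,\qquad\sum_cY(e_c)^\top Y(e_c)\preceq bI .\]
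Both sums are independent of the choice of orthonormal basis. Using an eigenbasis of $\Sigma_T$, we obtain for every $T\subseteq[n]$
\begin{equation}\label{eq:rowcol}
\sum_{i\in T}Y(p_i)Y(p_i)^\top\preceq\norm{\Sigma_T}I,\qquad\sum_{i\in T}Y(p_i)^\top Y(p_i)\preceq b\norm{\Sigma_T}I .
\end{equation}
The \emph{score} of the probe at a unit vector $v$ is $\norm{Y(v)}^2/\sqrt b$. It is at most $1$.

\begin{lemma}\label{lem:balance}
Let $V$ be a linear map from $\R^d$ to $m'\times m$ matrices, and let $\Phi(X)=\sum_cV(e_c)XV(e_c)^\top$. Suppose that $\Phi(I)\preceq I$ and that $\norm{\Phi(X)}_F^2\le2s\norm X_F^2$ for all $X\succeq0$. Then one can compute in polynomial time $\ell=O(\log(2mm'))$ probes of size $m'\times m$ such that, at every unit vector $v$, one of them has score at least $\norm{V(v)}^2/(4\ell^2\sqrt s)$.
\end{lemma}

\begin{proof}
Both $\Phi$ and its adjoint $\Phi^*(X)=\sum_cV(e_c)^\top XV(e_c)$ preserve the semidefinite order. If $X=X_+-X_-$ is split into its positive and negative parts, then $\norm{\Phi(X)}_F^2\le\norm{\Phi(X_+)}_F^2+\norm{\Phi(X_-)}_F^2$. So the Frobenius bound holds for all symmetric $X$, and $\Phi^*\Phi$ has norm at most $2s$ on symmetric matrices. Define
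\[X_0=\sum_{j\ge0}(4s)^{-j}(\Phi^*\Phi)^j(I),\qquad X_1=\Phi(X_0)+I/m'.\]
The matrix $X_0$ is computed by solving $X_0=I+\Phi^*\Phi(X_0)/(4s)$. We have $\Phi^*(I)\preceq m'I$, because $\tr\Phi^*(I)=\tr\Phi(I)\le m'$. Hence
\[\Phi(X_0)\preceq X_1,\qquad\Phi^*(X_1)\preceq4sX_0 .\]
The eigenvalues of $X_0$ lie in $[1,2\sqrt m]$, and those of $X_1$ lie in $[1/m',2\sqrt m+1]$.

Let $R_j$ and $R'_j$ be the spectral projectors of $X_0$ and $X_1$ for the interval $[2^j,2^{j+1})$. For an integer $z$, put $V_z(p)=\sum_jR'_{j+z}V(p)R_j$. Then $V=\sum_zV_z$, with $\ell=O(\log(2mm'))$ terms. Since $\Phi(R_j)\preceq I$ and $\Phi(R_j)\preceq2^{-j}X_1$,
\[\sum_cV_z(e_c)V_z(e_c)^\top=\sum_jR'_{j+z}\Phi(R_j)R'_{j+z}\preceq\kappa_zI,\qquad\kappa_z=\min\{1,2^{z+1}\}.\]
Since $\Phi^*(R'_{j+z})\preceq2^{-j-z}\,4sX_0$,
\[\sum_cV_z(e_c)^\top V_z(e_c)=\sum_jR_j\Phi^*(R'_{j+z})R_j\preceq8s2^{-z}I\preceq(16s/\kappa_z)I .\]
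Thus $(V_z/\sqrt{\kappa_z},\,16s/\kappa_z^2)$ is a probe, with score $\norm{V_z(v)}^2/(4\sqrt s)$. Some $z$ has $\norm{V_z(v)}\ge\norm{V(v)}/\ell$.
\end{proof}

\subsection{The main lemma}

\begin{lemma}\label{lem:main}
Assume \eqref{eq:close}. Let $|U|>k$ and $s=2|U|/k$, and suppose that $\norm{\Sigma_U}\le s$. In time $n^{O(J^2)}$ one can compute a list $\cL(U)$ of subsets of $U$ such that every $A\subseteq U$ that is $\zeta$-spread on $\cL(U)$ satisfies
\[\norm{\Sigma_A}^2\lesssim\omega^3\zeta s\big(1+\zeta\sqrt{s/k}\big).\]
\end{lemma}

\begin{proof}
We build a tree of probes of depth $J$. The root is $Y(p)=p$, viewed as a $d\times1$ matrix, with $b=2n$. Probes at depth $j$ have size $d^{j+1}\times d^j$. Indices $i,j$ in sums range over $U$ unless stated otherwise.

\textbf{First}, we construct the children of a probe $(Y,b)$. Let $Y_i=Y(p_i)$ and
\[D_i=\big(Y_i^\top Y_i+\tfrac bkI\big)^{1/2},\quad G_i=Y_iD_i^{-1}Y_i^\top,\quad\Gamma=\sum_iG_i\otimes p_ip_i^\top,\quad P=\Gamma(I+\Gamma)^{-1}.\]
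We have $\norm{Y_iD_i^{-1}}\le1$, $G_i^2\preceq Y_iY_i^\top$ and $G_i\preceq\sqrt{k/b}\,Y_iY_i^\top$. By \eqref{eq:rowcol},
\begin{equation}\label{eq:sums}
\sum_iD_i^2\preceq2sbI,\qquad\sum_iG_i^2\preceq sI,\qquad\sum_iG_i\preceq s\sqrt{k/b}\,I .
\end{equation}

Let $V(p)=P^{1/2}(I\otimes p)$. The map $\Phi$ of Lemma~\ref{lem:balance} is then $\Phi(X)=P^{1/2}(X\otimes I)P^{1/2}$, so $\Phi(I)=P\preceq I$. Let $X\succeq0$, and put $t_{ij}=\tr(XG_iXG_j)$. This is the inner product of the positive semidefinite matrices $X^{1/2}G_iX^{1/2}$ and $X^{1/2}G_jX^{1/2}$, so $0\le t_{ij}\le(t_{ii}+t_{jj})/2$. As $0\preceq P\preceq\Gamma$,
\[\norm{\Phi(X)}_F^2\le\tr\big((X\otimes I)\Gamma(X\otimes I)\Gamma\big)=\sum_{i,j}K_{ij}^2t_{ij}\le\frac1k\sum_{i,j}t_{ij}+\sum_it_{ii},\]
where the close pairs were bounded by \eqref{eq:close}. Now $t_{ii}\le\tr(X^2G_i^2)$. By \eqref{eq:sums} and $b\ge s$, the right side is at most $(s^2/b+s)\norm X_F^2\le2s\norm X_F^2$. The children of $(Y,b)$ are the probes that Lemma~\ref{lem:balance} produces from $V$. There are at most $\ell\lesssim h$ of them.

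\textbf{Second}, we define the list. At each probe of depth less than $J$, apply Lemma~\ref{lem:spread} to the family $(D_i)$ and to the family
\[Z_{ij}=K_{ij}Y_i^\top Y_j\quad\text{if }i\not\sim j,\qquad Z_{ij}=0\quad\text{if }i\sim j.\]
By \eqref{eq:rowcol}, $\sum_{i,j}Z_{ij}^\top Z_{ij}\preceq\frac1k\sum_jY_j^\top(\sum_iY_iY_i^\top)Y_j\preceq(s^2b/k)I$. Let $\cL(U)$ be the union of the resulting lists. If $A$ is $\zeta$-spread on it, then at each of these probes
\begin{equation}\label{eq:A}
\Big\lVert\sum_{i\in A}D_i\Big\rVert\le\bar\zeta\sqrt{2sb},\qquad\Big\lVert\sum_{i,j\in A}Z_{ij}\Big\rVert\le\bar\zeta^2s\sqrt{b/k}.
\end{equation}

\textbf{Third}, we control the close pairs. Let $M$ be the symmetric block matrix with blocks $K_{ij}Y_i^\top Y_j$ for $i\sim j$ and $0$ otherwise. Let $D$ be block diagonal with blocks $D_i$. For block vectors $y,y'$, the Cauchy--Schwarz inequality gives
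\[|\ip{y}{D^{-1}My'}|\le\Big(\sum_i\sum_{j\sim i}\norm{Y_j^\top Y_iD_i^{-1}y_i}^2\Big)^{1/2}\Big(\sum_j\sum_{i\sim j}K_{ij}^2\norm{y'_j}^2\Big)^{1/2}\le\norm y\norm{y'}.\]
Here we used $\sum_{j\sim i}Y_jY_j^\top\preceq I$, which follows from \eqref{eq:close} and \eqref{eq:rowcol}. The symmetric matrix $D^{-1/2}MD^{-1/2}$ is similar to $D^{-1}M$, so its eigenvalues are at most $1$. Therefore
\begin{equation}\label{eq:MD}
M\preceq D.
\end{equation}

\textbf{Fourth}, we compare scores. Let $v$ be a unit top eigenvector of $\Sigma_A$. Choose unit vectors $\xi,\xi'$ with $\ip{\xi'}{Y(v)\xi}=\norm{Y(v)}$. Define a linear map $\Psi$ on block vectors by $\Psi y=\sum_i(Y_iD_i^{-1/2}y_i)\otimes p_i$. Then $\Gamma=\Psi\Psi^\top$ and $P=\Psi(I+\Psi^\top\Psi)^{-1}\Psi^\top$.

Take $y_i=D_i^{1/2}\xi$ for $i\in A$ and $y_i=0$ otherwise, so that $\Psi y=\sum_{i\in A}Y_i\xi\otimes p_i$. By linearity of $Y$,
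\[\ip{\xi'\otimes v}{\Psi y}=\ip{\xi'}{Y(\Sigma_Av)\xi}=\norm{\Sigma_A}\,\norm{Y(v)}.\]
We have $\norm y^2=\sum_{i\in A}\ip\xi{D_i\xi}$ and $\norm{\Psi y}^2=\sum_{i,j\in A}K_{ij}\ip{Y_i\xi}{Y_j\xi}$. By \eqref{eq:MD}, the close pairs contribute at most $\norm y^2$ to the latter sum. So \eqref{eq:A} gives
\[\norm y^2+\norm{\Psi y}^2\le2\bar\zeta\sqrt{2sb}+\bar\zeta^2s\sqrt{b/k}\le3\bar\zeta\sqrt{sb}\,\big(1+\bar\zeta\sqrt{s/k}\big).\]
The Cauchy--Schwarz inequality for the form $I+\Psi^\top\Psi$ gives
\[\ip{\xi'\otimes v}{\Psi y}^2\le\ip{\xi'\otimes v}{P(\xi'\otimes v)}\big(\norm y^2+\norm{\Psi y}^2\big)\le\norm{V(v)}^2\big(\norm y^2+\norm{\Psi y}^2\big).\]
Combine the last three displays with Lemma~\ref{lem:balance}. Some child has a score at $v$ that is at least
\[g=\frac{\norm{\Sigma_A}^2}{12\ell^2\,\bar\zeta s\,(1+\bar\zeta\sqrt{s/k})}\]
times the score of its parent.

\textbf{Finally}, the root has score $(2n)^{-1/2}$, and no score exceeds $1$. Hence $g^J\le\sqrt{2n}$, so $g\lesssim\sqrt\omega$. The lemma follows from $\ell^2\lesssim\sqrt\omega$ and $\bar\zeta\lesssim\omega\zeta$.
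\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}

The procedure $\Search$ returns the first heavy set that any of its tests finds, and accepts if all tests pass. It first tests every $p_i^\top$ and sets $\cU_0=\{[n]\}$. For $j=0,\dots,J-1$, it starts from $\cU_{j+1}=\cU_j$ and processes each $U\in\cU_j$ as follows.
\begin{itemize}
\item If $|U|\le k$, it tests $\Sigma_U$ and all the row vectors $(\Sigma_Up_i)^\top$, $i\in[n]$.
\item If $|U|>k$, it tests $y^\top$ for a unit top eigenvector $y$ of $\Sigma_U$. If this passes, then $\norm{\Sigma_U}\le\lceil|U|/k\rceil\le2|U|/k$, and the procedure adds $\cL(U)$ to $\cU_{j+1}$.
\end{itemize}
This takes time $n^{O(J^3)}$.

Suppose that $\Search$ accepts. Let $|B|\le f$ and $L=\norm{\Sigma_B}>0$. Let $v$ be a unit top eigenvector of $\Sigma_B$, and put $a_i=\ip{p_i}v$. Then $Lv=\sum_{i\in B}a_ip_i$ and $\sum_{i\in B}a_i^2=L$. Define
\[\theta=\frac1L+\sqrt{\frac f{kL}}.\]

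\textbf{First}, tested matrices correlate weakly with $v$. If $S$ passes, then $\sum_{i\in T(S)}a_i^2\le1$. Split $B$ into its parts inside and outside $T(S)$. By \eqref{eq:pass} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:round}
\norm{Sv}\le\frac1L\sum_{i\in B}|a_i|\norm{Sp_i}\le\theta\norm S_F .
\end{equation}
Taking $S=p_i^\top$ gives $|a_i|\le\theta$ for all $i$. Therefore
\begin{equation}\label{eq:first}
L\le f\theta^2 .
\end{equation}
For a processed set $U$ with $|U|\le k$, we have $\norm{\Sigma_U}_F^2=\sum_{i,j\in U}K_{ij}^2\le|U|$, by \eqref{eq:close} and the choice of $T_i$. Two applications of \eqref{eq:round} give
\begin{equation}\label{eq:small}
v^\top\Sigma_Uv=\frac1L\sum_{i\in B}a_i\ip{\Sigma_Up_i}v\le\frac\theta L\sum_{i\in B}|a_i|\norm{\Sigma_Up_i}\le\theta^2\sqrt{|U|}.
\end{equation}

\textbf{Second}, we show that
\begin{equation}\label{eq:second}
L\lesssim\omega^6\sqrt n\,\theta^2 .
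\end{equation}
Sort the numbers $a_i^2$, $i\in B$, in decreasing order. For some $l$, the $l$-th of them is at least $L/(hl)$. So there are $B'\subseteq B$ and $a>0$ with $|a_i|\ge a$ on $B'$ and $|B'|a^2\ge L/h$. Let
\[\zeta_j=\max_{U\in\cU_j}\frac{|B'\cap U|}{\sqrt{|U|}}.\]
These numbers are nondecreasing and lie in $[n^{-1/2},n^{1/2}]$. Hence $\zeta_{j+1}\le\omega\zeta_j$ for some $j<J$. Let $U\in\cU_j$ attain $\zeta_j$, and put $A=B'\cap U$.

If $|U|\le k$, then $|A|a^2\le v^\top\Sigma_Uv$, and \eqref{eq:small} gives $\zeta_ja^2\le\theta^2$.

If $|U|>k$, then $A$ is $\omega\zeta_j$-spread on $\cL(U)$. With $s=2|U|/k$, we have $\zeta_j\sqrt{s/k}=\sqrt2|A|/k\le\sqrt2$. Lemma~\ref{lem:main} gives
\[\zeta_j^2|U|a^4=(|A|a^2)^2\le\norm{\Sigma_A}^2\lesssim\omega^5\zeta_j|U|/k .\]
Since $a^2\ge L/(hf)$, it follows that $\zeta_ja^2\lesssim\omega^5/(ka^2)\le\omega^5h\theta^2$.

In both cases $\zeta_ja^2\ge\zeta_0a^2\ge L/(h\sqrt n)$. As $h^2\lesssim\omega$, this proves \eqref{eq:second}.

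\textbf{Third}, we combine the bounds. Let $\phi=\min\{f,\sqrt n\}$. If $f>\sqrt n$, then $\omega^6\le f^{12/J}\le k^\delta$. So \eqref{eq:first} and \eqref{eq:second} imply
\[L\lesssim k^\delta\phi\Big(\frac1{L^2}+\frac f{kL}\Big),\qquad\text{and hence}\qquad L\lesssim k^{\delta/2}\max\big\{\phi^{1/3},\sqrt{\phi f/k}\big\}.\]
The minimum of the first two terms of \eqref{eq:Delta} is $\Delta_0=\phi^{1/4}(f/k)^{3/4}$. The last bound says that $fL/k\lesssim k^{\delta/2}\max\{\Delta_0^{4/3},\Delta_0^2\}$. Also $L\le\norm{\Sigma_{[n]}}\le2n/k$, so $fL/k$ is at most twice the square of the third term. \qed

\subsection{Proof of Theorem~\ref{thm:filter}}

\begin{lemma}\label{lem:core}
Under the condition of Theorem~\ref{thm:filter}, there is $C\subseteq\cH$ with $|\cH\setminus C|<k$ such that every $T\subseteq C$ with $|T|\le k$ satisfies
\[\Big\lVert\sum_{i\in T}g_ig_i^\top\Big\rVert\le\lambda^*:=18\rho^2(1+\ln k)/k.\]
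\end{lemma}

\begin{proof}
Write $g_S=\sum_{i\in S}g_i$. Take a maximal family of disjoint sets $S\subseteq\cH$ with $|S|\le k$ and $\norm{g_S}^2>9\rho^2|S|/k$. Let $C$ be the part of $\cH$ that they do not cover.

Suppose that they cover at least $k$ indices. Then some subfamily has total size in $[k,2k)$. Averaging over signs gives a signed sum $\sum\pm g_S$ over this subfamily with norm greater than $3\rho$. But its positive and negative parts can be cut into at most three sets of size at most $k$ in total, a contradiction. Hence $|\cH\setminus C|<k$.

Let $y$ be a unit vector, and let $T$ be as in the statement. By maximality, any $j$ of the numbers $\ip{g_i}y$, $i\in T$, have sum at most $3\rho\sqrt{j/k}$. So the $j$-th largest positive one is at most $3\rho/\sqrt{jk}$. The same holds for $-y$. Summing the squares proves the lemma.
\end{proof}

\textbf{First}, the filter terminates. Each update in Step 3 sets a positive weight to zero, so there are at most $n$ updates for each $\lambda$. Once $\lambda$ is at least $k$ times its initial value, no heavy set exists, and Step 4 returns. This gives the running time. If Step 1 returns, the error is at most $2\rho$. Assume from now on that it does not.

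\textbf{Second}, the final value of $\lambda$ is at most $4\lambda^*$. Fewer than $2k$ indices lie outside $C$. Step 1 therefore discards a member of $C$, and the initial $\lambda$ is at most $\lambda^*$. Suppose that $\lambda\ge2\lambda^*$. In every update,
\[\sum_iw_iz_i>\lambda\ge2\sum_{i\in C}w_iz_i.\]
So $C$ loses no more weight than its complement, which can lose at most $2k$ in total. Together with Step 1, this gives $\sum_i(1-w_i)\le6k$, and Step 4 returns.

\textbf{Third}, we bound the error. The final vector $(1-w_i)_{i\in\cH}$ is a convex combination of indicators of sets of size at most $6k$. Hence $\norm{\sum_{i\in\cH}(1-w_i)g_i}\le6\rho$. Let $B=[n]\setminus\cH$. Since $\Search$ accepted the final $p_i$,
\[\Big\lVert\sum_{i\in B}w_ig_i\Big\rVert^2=\lambda\Big\lVert\sum_{i\in B}\sqrt{w_i}\,p_i\Big\rVert^2\le4\lambda^*f\norm{\Sigma_B}\lesssim\rho^2k^\delta\max\{\Delta^2,\Delta^{4/3}\}.\]
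Both $k^{\delta/2}\Delta$ and $k^{\delta/2}\Delta^{2/3}\le(k^\delta\Delta)^{2/3}$ are at most $1+k^\delta\Delta$. \qed

\subsection{Proofs of Theorems~\ref{thm:dgd} and~\ref{thm:sgd}}

Put $m=n-f$ and $E_t=\norm{x^t-x_\cH}$. For Theorem~\ref{thm:dgd}, take $\nu_i^t=0$.

\textbf{First}, let $T\subseteq\cH$ with $1\le|T|\le k$. By redundancy, $\sum_{i\in\cH\setminus T}Q_i$ has a minimizer $y$ within $\epsilon$ of $x_\cH$. Therefore
\[\Big\lVert\sum_{i\in T}\nabla Q_i(x_\cH)\Big\rVert=\Big\lVert\sum_{i\in\cH\setminus T}\big(\nabla Q_i(x_\cH)-\nabla Q_i(y)\big)\Big\rVert\le m\mu\epsilon.\]
It follows that $\sum_{i\in T}(\nabla Q_i(x^t)+\nu_i^t)$ has norm at most
\[\rho_t=m\mu\epsilon+k\mu E_t+\Big(k\sum_{i\in\cH}\norm{\nu_i^t}^2\Big)^{1/2}.\]

\textbf{Second}, replacing missing answers by zero preserves this bound, so Theorem~\ref{thm:filter} applies with $\rho_t$. The at most $r$ missing answers from $\cH$ have a sum of norm at most $\rho_t$. Thus the output of the filter is within $2\Lambda\rho_t$ of $m\nabla Q_\cH(x^t)+\sum_{i\in\cH}\nu_i^t$. This holds for every choice of stragglers and Byzantine messages.

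\textbf{Third}, the function $\frac12\norm x^2-Q_\cH(x)/\mu$ is convex and $(1-\gamma/\mu)$-smooth. So the map $x\mapsto x-\nabla Q_\cH(x)/\mu$ is $(1-\gamma/\mu)$-Lipschitz, and it fixes $x_\cH$. Projection onto $\W$ does not increase the distance to $x_\cH$. Hence
\[E_{t+1}\le\Big(1-\frac\gamma\mu\Big)E_t+\frac{2\Lambda\rho_t+\norm{\sum_{i\in\cH}\nu_i^t}}{m\mu}.\]
Without noise, the right side equals $(1-\alpha\gamma/\mu)E_t+2\Lambda\epsilon$. By Assumption~\ref{as:noise}, the noise adds in expectation at most
\[\frac{(2\Lambda\sqrt k+1)\sigma\sqrt m}{m\mu}\le\frac{3\Lambda\sigma}{\mu}\sqrt{\frac km}.\]
Summing the geometric series proves both theorems. \qed

\section{Proofs of theorems in Section~\ref{sec:lower}}

Write $p_S=\sum_{i\in S}p_i$. ``With high probability'' means with probability $1-o(1)$.

\subsection{From resilience to testing}

\begin{lemma}\label{lem:test}
Let $n\ge4k$ and $|B|\le f$. Suppose that $\norm{p_S}\le\rho$ for all $S\subseteq[n]\setminus B$ with $|S|\le2k$. Run a protocol of ratio $\Lambda\ge1$ for the meeting point problem on $p_1,\dots,p_n$, with $\epsilon=12\rho/n$ and $\W$ the ball of radius $3\rho$ about $0$. With probability at least $2/3$, its output $\widehat x$ satisfies
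\[\norm{(p_{[n]}-n\widehat x)-p_B}\le18\Lambda\rho.\]
\end{lemma}

\begin{proof}
Let the true locations be $p'_i=p_i$ for $i\notin B$ and $p'_i=0$ for $i\in B$. The run is a legal execution in which the agents in $B$ are Byzantine and pretend to be at $p_i$. We have $\norm{p'_{[n]}}\le\lceil n/(2k)\rceil\rho\le n\rho/k$. For $|S|\ge n-2k$,
\[\Big\lVert\frac{p'_S}{|S|}-\frac{p'_{[n]}}n\Big\rVert\le\frac{2k\norm{p'_{[n]}}}{n|S|}+\frac\rho{|S|}\le\frac{6\rho}n .\]
So the true costs are $(f,r;\epsilon)$-redundant, and all these minimizers lie in $\W$. A successful output is within $\Lambda\epsilon+6\rho/n$ of $p'_{[n]}/n=(p_{[n]}-p_B)/n$.
\end{proof}

Comparing $\norm{p_{[n]}-n\widehat x}$ with $18\Lambda\rho$ therefore distinguishes $B=\emptyset$ from $\norm{p_B}>36\Lambda\rho$, with advantage at least $1/3$. To prove Theorem~\ref{thm:lower}, it suffices to produce these two cases with high probability, for $\Lambda=n^{\tau-\delta}$ and a known $\rho$.

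\subsection{Proof of Theorem~\ref{thm:lower}(a)}

We use the following hypercontractive inequality \cite[Theorem 9.21]{od}. A polynomial $F$ of degree at most two in independent uniform signs satisfies $(\E|F|^t)^{1/t}\le(t-1)(\E F^2)^{1/2}$ for all $t\ge2$.

\begin{lemma}\label{lem:rip}
Consider a matrix with $k$ columns and at most $k^3$ rows. Its rows are indexed by distinct multilinear monomials of degree one or two. Each column evaluates them at an independent vector of uniform signs. With high probability, for all $s\le k$, the sum of any at most $s$ distinct rows, restricted to any at most $s$ columns, has norm $O(s\log^{3/2}k)$.
\end{lemma}

\begin{proof}
Let $c=3e\ln k$. For a nonempty set $T$ of rows, call a column \emph{large} if its sum over $T$ exceeds $c\sqrt{|T|}$ in absolute value. By hypercontractivity with $t=3\ln k$ and Markov's inequality, a column is large with probability at most $k^{-3}$. The probability that some $T$ has at least $3|T|$ large columns is therefore at most $\sum_{j\ge1}k^{3j}k^{3j}k^{-9j}=o(1)$. Assume that no such $T$ exists.

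Let $S$ be a nonempty set of at most $s$ rows. Let $y_1\ge y_2\ge\cdots$ be the absolute values of the entries of their sum. We claim that $y_j\le3(c+2)s/\sqrt j$ for $j\le s$, which proves the lemma on summing squares. The claim is trivial for $j<4$. Otherwise put $l=\lfloor j/4\rfloor\ge j/8$.

If $|S|\le l$, then $S$ has fewer than $j$ large columns, so $y_j\le c\sqrt s\le cs/\sqrt j$.

If $|S|>l$, take a uniformly random $l$-subset $T$ of $S$. In each column, $|S|/l$ times the sum over $T$ is an unbiased estimate of the sum over $S$, with variance at most $s^2/l$. Its error is at most $2s/\sqrt l$ with probability at least $3/4$. So some $T$ has this accuracy in at least $3j/4\ge3l$ of the top $j$ columns. One of those columns is not large for $T$, which gives $y_j\le(c+2)s/\sqrt l$.
\end{proof}

\textbf{First}, we describe the reduction. Since $\varphi+\psi\le1$, we have $fk\le n$ and $\Delta=f/k^{3/4}$. Take a graph on $N=3k$ vertices, and fix disjoint vertex sets $X,Y,Z$ of sizes $k,f,k$. Let $A_{xz}=1$ if $xz$ is an edge and $A_{xz}=-1$ otherwise. For each $(x,y)\in X\times Y$, give one agent the location
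\[p_{xy}=(A_{xz}A_{yz})_{z\in Z}\in\R^k.\]
Give all other agents the location $0$. Apply Lemma~\ref{lem:rip} to $G(N,1/2)$, with rows $p_{xy}$, $(A_{xz})_z$ and $(A_{yz})_z$. Without a planted clique, the condition of Lemma~\ref{lem:test} then holds with $B=\emptyset$ and $\rho=O(k\log^{3/2}k)$.

\textbf{Second}, plant in this graph a clique $C$ of size $\ell=\lfloor N^{1/2-\beta}\rfloor$, where $\beta=\delta/5\le1/40$. Let $B=(C\cap X)\times(C\cap Y)$. Since $\tau>0$, we have $f\ge k^{3/4}$ for large $n$, and so $\ell f/k\to\infty$. With high probability,
\[|C\cap X|,\ |C\cap Z|\in[\ell/4,\ell],\qquad|C\cap Y|\in[\ell f/(4k),\ell f/k].\]
Hence $|B|\le\ell^2f/k\le f$. Every point of $B$ has entry $1$ in each column of $C\cap Z$, so
\[\norm{p_B}\ge|B|\sqrt{\ell/4}=\Omega\big(fk^{1/4-\delta/2}\big)=\Omega\big(k^{1-\delta/2}\Delta\big).\]

\textbf{Third}, we bound $\norm{p_S}$ for a set $S$ of at most $k$ pairs outside $B$. Planting changes neither the columns outside $C$ nor the rows with $x,y\notin C$. By Lemma~\ref{lem:rip}, these two parts contribute $O(k\log^{3/2}k)$.

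What remains are the rows with exactly one of $x,y$ in $C$, on the columns $C\cap Z$. Each such row agrees there with a degree-one row of the original graph, and each degree-one row occurs at most $\ell$ times. Let $s=\lceil\sqrt k\rceil$, which is at least $\ell$ for large $n$. List the rows with repetitions adjacent, and deal them cyclically into $s$ groups. Each group consists of at most $s$ distinct rows. By Lemma~\ref{lem:rip}, their total contribution is $O(s^2\log^{3/2}k)$.

Sets of size $2k$ cost a further factor of two. So the condition of Lemma~\ref{lem:test} again holds with $\rho=O(k\log^{3/2}k)$. For large $n$ we have $\norm{p_B}>36n^{\tau-\delta}\rho$. A protocol of ratio $n^{\tau-\delta}$ would therefore contradict Hypothesis~\ref{hyp:pc}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Take $\beta=\delta/2$. For a fixed set $S$, Gaussian concentration gives $\Pr[\norm{g_S}>\sqrt{|S|}(\sqrt k+t)]\le e^{-t^2/2}$. By a union bound, with high probability $\norm{g_S}\le\rho_0=O(k\sqrt{\log n})$ for all $|S|\le2k$. Put $\rho=\rho_0+2k$. Under $P_0$, the condition of Lemma~\ref{lem:test} holds with $B=\emptyset$.

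Under $P_1$, let $B=\{i:J_i\ne0\}$. By Chebyshev's inequality, with high probability $|B|=(1+o(1))f/2$ and $\sum_iJ_i=(1+o(1))fR/3$. The linear map applied to the $g_i$ is a contraction, and $0\le m\le1$. Hence $\norm{p_S}\le\rho$ for all $S$ disjoint from $B$ with $|S|\le2k$. Also
\[\norm{p_B}\ge\sum_iJ_i-\rho=\Omega\big(kn^{\tau-\delta/2}\big)>36n^{\tau-\delta}\rho\]
for large $n$. A protocol of ratio $n^{\tau-\delta}$ would contradict Hypothesis~\ref{hyp:hd}. \qed

\subsection{Proof of Theorem~\ref{thm:ld}}

For large $n$ we have $R\ge1$. The three terms of \eqref{eq:Delta} give, respectively,
\begin{equation}\label{eq:R}
R^2\le n^{-2\beta}\sqrt k,\qquad fR^4\le n^{-4\beta}k\sqrt n,\qquad qR^2\le n^{-2\beta}.
\end{equation}

\textbf{First}, we bound the Hermite coefficients along $u$. Under $P_1$, the variable $\ip{p_1}u$ has the law of $J_1-m+\sqrt{1-\varsigma^2}\,Z$, where $Z$ is standard Gaussian. Its density with respect to the Gaussian measure is square integrable. Write this density as $\sum_jc_jH_j$ in the orthonormal Hermite basis. The generating function of the Hermite polynomials gives
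\[c_j=\E\,(J_1-m+\mathrm i\varsigma Z)^j/\sqrt{j!}.\]
Thus $c_0=1$ and $c_1=c_2=0$. Since $\E J_1^3=0$,
\[|c_3|\le|3m\,\E J_1^2-2m^3|=O(q^2R^3).\]
For $j\ge4$, we use $\E(1+|Z|)^j\le O(1)^j\sqrt{j!}$. When $J_1=0$, we have $|J_1-m+\mathrm i\varsigma Z|\le6\sqrt qR(1+|Z|)$. Otherwise, which has probability $9q$, the modulus is at most $3R(1+|Z|)$. Hence $|c_j|\le q(CR)^j$ for an absolute constant $C$.

\textbf{Second}, let $D=n^\beta$, and let $\mathsf L$ be the orthogonal projection of $dP_1/dP_0$ in $L^2(P_0)$ onto polynomials of degree at most $D$. For a standard Gaussian vector $g$ and unit vectors $u,u'$, the expectation of $H_j(\ip gu)H_l(\ip g{u'})$ is $\ip u{u'}^j$ if $j=l$, and zero otherwise. With $u'$ an independent copy of $u$, this gives
\[\E_{P_0}\mathsf L^2=\sum_{j_1+\dots+j_n\le D}\E\ip u{u'}^{j_1+\dots+j_n}\prod_ic_{j_i}^2 .\]
Let $y=\sqrt{D/k}$. For $1\le t\le D$, the moments of the uniform distribution on the sphere satisfy $\E\ip u{u'}^t\le(t/k)^{t/2}\le y^t$. Therefore
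\[\E_{P_0}\mathsf L^2\le\exp\Big(n\sum_{j\ge3}c_j^2y^j\Big).\]

\textbf{Third}, we show that the exponent vanishes. The term $j=3$ is $O\big(f(qR^2)^3(D/k)^{3/2}\big)=o(1)$, by \eqref{eq:R} and $f\le k$. Since $R^2y\le n^{-3\beta/2}$, the other terms are bounded by a geometric series with sum
\[O(nq^2R^8y^4)=O\Big(\frac{f^2R^8D^2}{nk^2}\Big)=O(n^{-6\beta}).\]
Hence $\E_{P_0}(\mathsf L-1)^2=o(1)$. For $F$ of degree at most $D$,
\[\E_{P_1}F-\E_{P_0}F=\E_{P_0}\big[(\mathsf L-1)(F-\E_{P_0}F)\big],\]
and the Cauchy--Schwarz inequality completes the proof. \qed

\end{document}
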